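# Online Sample Allocation for Guided Speculative Inference with an Order-Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guided speculative inference with $K$ draft models must decide how many samples to request from each. Rowan and Khisti [1] left this problem open because its objective cannot be evaluated and the distributions change at every reasoning step. We show that the allocation can be learned online from the importance weights alone. Our rule selects among $n$ drafts by a uniform race, and learns only from a draft that would have won whatever its own random number had been. On any sequence of prompts, the cumulative total variation error of its complete responses is at most $m/(m-1)$ times the error bound of the best $N$-draft router in hindsight, where $m\approx n/N>1$. To this is added a term that grows with neither the number of prompts nor the response length. For single steps the factor improves to $e^{1/m}$, so an arbitrarily small fraction of extra drafts gives a factor of $e$. No coverage, moment or stationarity assumption is made. With logarithmically more drafts, the rule also competes with the true error of every selection scheme. Conversely, no algorithm has vanishing regret. The optimal ratio is $1+\Theta(N/n)$ for $n\ge2N$, and our additive term is optimal up to a factor of order $\log K$.

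## I. Introduction

Test-time scaling improves a trained large language model by spending more computation on each prompt. A common method generates several candidates for each reasoning step, scores them with a process reward model and continues from one of them. *Guided Speculative Inference* (GSI) [2] reduces the cost by drawing the candidates from a small model and reweighting them toward a reward-tilted version of the large one. Rowan and Khisti [1] use multiple importance sampling (MIS) to share this work among $K$ drafters, so that only the ensemble as a whole has to cover the target.

An ensemble that shares a compute budget raises the question of how to divide it. An equal split can waste a factor of $K$. The best split is written in [1] as a convex program, but the authors observe that its objective is not computable and that the distributions vary from step to step. They adopt the equal split and leave drafters of unequal cost to future work. A further obstacle is that the target's normalizing constant is unknown and different at every step. A batch that missed most of the target's mass can look exactly like one that found it, so the error cannot be observed even afterwards.

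In this work we show that the allocation can nevertheless be learned with a fixed number of drafts per step, using only the model evaluations that MIS already performs. Theorems 1 and 2 bound the error against the best router in hindsight, and Theorem 3 extends the comparison to arbitrary selection rules. Theorem 4 shows that the unobservable error has a real price, which our rule pays to the optimal order.

## II. Problem Setup and Related Work

Reasoning steps belong to a countable set, and a *context* $s$ consists of a prompt and the steps chosen so far. Given a base model $\pi_b$ and a reward $r\in[0,R]$, the target for the next step is
$$\pi^\ast(x\mid s)=f(x\mid s)/Z(s),\qquad f(x\mid s)=\pi_b(x\mid s)e^{\beta r(x\mid s)}.$$
Our results allow any $f\ge0$ whose sum $Z(s)$ is positive and finite. A response has at most $H$ steps. The *ideal response distribution* $P$ draws every step $X_h$ from $\pi^\ast(\cdot\mid s_h)$, where $s_h$ is the context at step $h$. Sums and products over $h$ run over the steps of the response.

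The drafters are $p_1(\cdot\mid s),\dots,p_K(\cdot\mid s)$. A *router* $\rho$ maps each context to a probability vector on the drafters. Given a finite class $\Pi$ of routers and a distribution $\nu$ on $\Pi$, we write
$$\psi_\rho(x\mid s)=\sum_{j=1}^K\rho_j(s)\,p_j(x\mid s),\qquad \psi_\nu=\sum_{\rho\in\Pi}\nu(\rho)\psi_\rho .$$
If $\Pi$ consists of the $K$ *constant routers*, each of which always uses one drafter, then $\psi_\nu$ ranges over all fixed allocations.

Prompts $t=1,\dots,T$ arrive in order. Each prompt, together with its $f$ and $p_1,\dots,p_K$, may depend arbitrarily on what happened earlier. At each step, an *online scheme* chooses a drafter for each of $n$ drafts and samples them. It observes $f$ only at these drafts and returns one of them. Let $Q_t$ be the distribution of its $t$th response given the past and the current prompt. The cumulative error is
$$L=\sum_{t=1}^T\mathbb E\,D_{\mathrm{TV}}(P_t,Q_t).$$
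This also bounds the total loss in any response-level score with values in $[0,1]$, such as accuracy.

### A. The Uniform Race

Given $N$ iid drafts from a proposal $\psi$, the balance heuristic [3] assigns the weights $W_i=f(X^{(i)})/\psi(X^{(i)})$. The scheme of [1] resamples in proportion to these weights. The *uniform race* of Shin, Pang and Jun [4] instead returns the draft maximizing $W_i/U_i$, for iid uniform $U_i\in(0,1)$. It is never worse than proportional resampling in total variation [4], and it attains the guarantees of tuned rejection sampling [5] without knowing $Z$.

By Lemma 1 below, a race among $N$ drafts from $\psi_\nu$ at every step has response-level error at most
$$\mathcal E_N(\nu)=1-\mathbb E_P\prod_h\Bigl(1-e^{-N\psi_\nu(X_h\mid s_h)/\pi^\ast(X_h\mid s_h)}\Bigr).\tag{1}$$
Our benchmark is $L_N(\nu)=\sum_t\mathbb E\,\mathcal E_{N,t}(\nu)$, defined for any real $N>0$. It involves only contexts that the ideal process visits. Since $e^{-z}\le1/(ez)$ and $\pi^\ast\le e^{\beta R}\pi_b$,
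$$\mathcal E_N(\nu)\le\frac{e^{2\beta R}}{eN}\,\mathbb E_P\sum_h\Bigl(1+\chi^2\bigl(\pi_b(\cdot\mid s_h)\,\Vert\,\psi_\nu(\cdot\mid s_h)\bigr)\Bigr).$$
A scheme that competes with $L_N(\nu)$ for every $\nu$ therefore also competes with the optimum of the $\chi^2$ allocation program in [1].

### B. Adaptive Importance Sampling

He and Owen [6] optimize mixture weights for one fixed integrand from a pilot sample. Population Monte Carlo [7] fits the mixture to its own weighted samples and is analyzed as the sample size tends to infinity. Reweighted wake-sleep [8] and amortized adaptation [9] train across a family of targets.

The closest online result that we know is due to Borsos et al. [10], who obtain sublinear regret for the variance of a mixture importance sampling estimator. Their loss has an unbiased estimate from the samples drawn, whereas ours does not.

Fitting the mixture to the target by likelihood is insufficient here, even with exact target samples. Let $p_1(y_1)=1$ and $p_2(y_2)=1/(2n)$, and put all other draft mass on a step with $f=0$. Let $\pi^\ast(y_2)=1/K$ and $\pi^\ast(y_1)=1-1/K$. Both the equal split and the maximum-likelihood split give drafter 2 the share $1/K$. They draft $y_2$ with probability at most $1/(2K)$, so their error is at least $1/(2K)$. Splitting evenly between drafters 1 and 2 gives
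$$\mathcal E_N\le e^{-N/2}+K^{-1}e^{-KN/(4n)}.$$
For fixed $n/N$, the ratio of the two errors is unbounded as $N=K\to\infty$.

### C. Routing and Online Learning

Routing has been studied empirically for best-of-$N$ sampling [11]. Regret bounds are known for drafter selection in ordinary speculative decoding [12], [13], where the target is normalized and acceptance is observed.

We borrow two ideas. The first is to seek an allocation that no challenger beats more often than a copy of itself does. This underlies stable lotteries in committee selection [14] and their use in test-time alignment [15]. The second is the multiplicative update of [16], with uniform exploration as in [17]. What we add is a feedback signal that turns these ideas into a bound on sampling error without access to $Z$.

## III. Learning the Allocation from Landslides

Fix $n\ge2$ and $\epsilon\in(0,1/2)$, and let $w_1$ be uniform on $\Pi$. On prompt $t$ we use the proposal
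$$\psi=(1-\epsilon)\,\psi_{w_t}+\frac{\epsilon}{K}\sum_{j=1}^Kp_j\tag{2}$$
and proceed as follows.

1. At each step, draw $X^{(1)},\dots,X^{(n)}$ iid from $\psi(\cdot\mid s)$ and compute the weights $W_i=f(X^{(i)}\mid s)/\psi(X^{(i)}\mid s)$.
2. Draw iid uniforms $U_i$ and output $X^{(S)}$, where $S=\arg\max_iW_i/U_i$ and ties are broken arbitrarily. Call the step a *landslide* if
$$W_S>\max_{i\ne S}W_i/U_i .$$
3. When the response is complete, let $x$ be the output of its *first* landslide and $s$ the corresponding context. Put $J_t(\rho)=\psi_\rho(x\mid s)/\psi(x\mid s)$, or $J_t(\rho)=0$ if there was no landslide. Update
$$w_{t+1}(\rho)\propto w_t(\rho)\bigl(1+\epsilon^2J_t(\rho)/K\bigr).$$

In a landslide, the winner would have won even with the worst value $U_S=1$. This suggests that it came from an undersampled region, and the test is unaffected by rescaling $f$. Later landslides are ignored because the response may by then have left the contexts that the ideal process visits.

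The update uses only the values $p_j(x\mid s)$ already computed for the balance heuristic. For fixed allocations it takes $O(K)$ arithmetic operations per prompt.

### A. Theoretical Analysis

We begin with a single step and omit the context. The following lemma shows that one function controls both the sampling error and the landslides. Its proof is in Appendix A.

**Lemma 1.** *Let $X$ be the output of a race among $n\ge2$ iid drafts from any proposal $\psi$. For each $x$ with $\pi^\ast(x)>0$ there is a number $g(x)\in[0,1]$ such that, with $q=g(1-\ln g)$ and $0\ln0=0$,*
$$\Pr[X=x]\ge\pi^\ast(x)\Bigl(1-\bigl(1-\psi(x)/\pi^\ast(x)\bigr)_+^n\Bigr)\ge\pi^\ast(x)\bigl(1-g(x)\bigr),\tag{3}$$
$$\Pr[X=x,\ \text{landslide}]=n\psi(x)g(x),\tag{4}$$
$$\Pr[X=x,\ \text{no landslide}]\ge\pi^\ast(x)\bigl(1-q(x)\bigr).\tag{5}$$

Note that $0\le g\le q\le1$. Multiplying the first inequality in (3) over the steps of a response gives the bound (1).

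The algorithm never computes $g$. The link to the benchmark is the tangent inequality $e^y\ge g(1+y-\ln g)$. With $y=\lambda-z$, it reads
$$gz\ge q+\lambda g-e^{\lambda-z}\qquad\text{for all real }z,\lambda.\tag{6}$$

Write $J_t(\nu)=\sum_\rho\nu(\rho)J_t(\rho)$, and let $B_t$ indicate that response $t$ contains a landslide. The next lemma says that any router that does better than our proposal collects a large expected reward $J_t$. It is proved in Appendix B.

**Lemma 2.** *Condition on the past and on prompt $t$. There is a number $\Delta_t\in[0,1]$ such that, for every $\nu$ and $N>0$,*
$$D_{\mathrm{TV}}(P_t,Q_t)\le\Delta_t,\qquad\mathbb E\,B_t\le\Delta_t,\qquad\mathbb E\,J_t(\nu)\ge\frac nN\bigl(\Delta_t-\mathcal E_{N,t}(\nu)\bigr).$$

In the other direction, the update prevents any router from collecting much more than one unit of reward per update. The proof is in Appendix C.

**Lemma 3.** *On every realization and for every $\nu$,*
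$$(1-2\epsilon)\sum_{t=1}^TJ_t(\nu)\le\sum_{t=1}^TB_t+\frac{K\ln|\Pi|}{\epsilon^2}.$$

Together these give our main result.

**Theorem 1.** *Let $N>0$ be such that $m=(1-2\epsilon)n/N>1$. For every sequence of prompts and every distribution $\nu$ on $\Pi$,*
$$L\le\frac{m}{m-1}\,L_N(\nu)+\frac{K\ln|\Pi|}{\epsilon^2(m-1)}.\tag{7}$$

*Proof:* Let $D=\sum_t\mathbb E\,\Delta_t$. Take expectations in Lemma 3 and apply Lemma 2 to both sides. This gives
$$m\bigl(D-L_N(\nu)\bigr)\le D+\frac{K\ln|\Pi|}{\epsilon^2}.$$
Solving for $D$ and using $L\le D$ gives (7). ∎

The procedure does not use $N$, so (7) holds for all admissible $N$ at once. Neither the factor nor the additive term depends on $T$, $H$, $\beta$ or the divergences between the models. For example, $\epsilon=1/8$ and $n\ge2N$ give
$$L\le\Bigl(1+\frac{4N}{n}\Bigr)L_N(\nu)+\frac{256N}{n}K\ln|\Pi|.\tag{8}$$

For single steps, the free parameter $\lambda$ in (6) removes the singularity at $m=1$. The proof is in Appendix D.

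**Theorem 2.** *If $H=1$ and $m=(1-2\epsilon)n/N\ge1$, then for every sequence of prompts and every $\nu$,*
$$L\le e^{1/m}L_N(\nu)+\frac{K\ln|\Pi|}{\epsilon^2m}.$$

Thus $n\ge N/(1-2\epsilon)$ drafts suffice to come within a factor $e$ of the benchmark for the best router, however large $K$ is. Since prompts may be chosen adaptively, each step of a longer response can be treated as a separate prompt. Theorem 2 then bounds the sum of the stepwise errors over the contexts actually visited.

### B. Comparison with Arbitrary Selection Rules

The benchmark (1) is an error bound for one selection rule. We now relate it to the true error of all of them.

An *$(N,\nu)$-scheme* draws fresh drafts at each step and returns one of them. The only restriction is that, given everything earlier, the expected number of drafts equal to $x$ is at most $N\psi_\nu(x\mid s)$. The drafts may be stratified or correlated, and the selection rule may know $P$ exactly. This includes every MIS resampling scheme in [1] with the allocation $\nu$. The following result is proved in Appendix E.

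**Theorem 3.** *If $Q$ is the response distribution of any $(N,\nu)$-scheme, then for all $\gamma>1$ and $b>0$,*
$$\mathcal E_{bN}(\nu)\le\frac{\gamma+1}{\gamma-1}\,D_{\mathrm{TV}}(P,Q)+He^{-b/\gamma^2}.$$

Let $L^\ast$ be the cumulative error of any $(N,\nu)$-scheme on the same prompts, and let $\delta\in(0,1)$. Take $\gamma=2$, $b=4\ln(H/\delta)$ and $\epsilon=1/4$, and apply Theorem 1 with $bN$ in place of $N$. Whenever $n\ge16N\ln(H/\delta)$,
$$L\le6L^\ast+2\delta T+16K\ln|\Pi|.$$
Larger constants $\gamma$ and $m$ bring the factor $6$ arbitrarily close to $1$, with $n$ still of order $N\ln(H/\delta)$. The cost of knowing neither the router nor the normalizing constants is therefore logarithmic, whereas the equal split can cost a factor of $K$.

### C. Drafters of Unequal Cost

Suppose a draft from model $j$ costs $c_j\ge1$. Replace this model by one that calls it with probability $1/c_j$ and otherwise returns a free dummy step with $f=0$. Each of the $n$ slots now has expected cost one.

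An allocation of $N_j$ drafts to model $j$, with total cost $N=\sum_jc_jN_j$, corresponds to the shares $c_jN_j/N$. The results above then apply unchanged, with $n$ and $N$ measuring expected cost per step. The base model itself may be included as an expensive drafter, in which case the procedure also learns how much to use it.

## IV. Lower Bounds

One might hope to replace the factor in (7) by $1$ at the cost of an $o(T)$ term. This is impossible, even for iid prompts and with more drafts than the benchmark. The proof is in Appendix F.

**Theorem 4.** *Let $n\ge N\ge3$ and $H=1$, and consider any online scheme with $n$ drafts per step.*

1. *Let $K=\lceil4n/N\rceil$. For every $T$, there are iid prompts and a constant router $\rho$ such that*
$$L\ge L_N(\rho)+\frac{NT}{14n}\ge\Bigl(1+\frac N{14n}\Bigr)L_N(\rho).$$
2. *For every $K\ge6n/N$ and $d\ge1$, there are a class $\Pi$ of $K^d$ routers, a sequence of prompts and a router $\rho\in\Pi$ such that*
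$$L\ge5L_N(\rho)+\frac N{48n}\cdot\frac{K\ln|\Pi|}{\ln K}.$$

Comparison with (8) shows that, for $n\ge2N$, the best competitive ratio achievable with an $o(T)$ additive term is $1+\Theta(N/n)$. It also shows that the additive term in (8) is optimal up to a factor of order $\ln K$.

The budget threshold in Theorems 1 and 2 is also sharp. Consider one drafter with $p(y)=a$ and a target concentrated on $y$. Every scheme has error at least $(1-a)^n$, while $\mathcal E_N=e^{-aN}$. If $n/N<1$ is fixed and $a$ is small enough, their ratio is unbounded as $N\to\infty$.

## V. Conclusion

We have shown that a sample allocation for guided speculative inference can be learned while responses are being served, although the error being minimized is never observed. Updating on the first landslide of each response gives an order-optimal competitive ratio for complete responses, without any assumption on coverage.

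The results are theoretical, and we have not tested the procedure on language models. We do not know the exact optimal ratio at $n\approx N$, or whether the $\ln K$ gap in the additive term can be closed. The update takes time linear in $|\Pi|$, so an efficient version for large parametric classes of routers also remains open.

## Appendix

### A. Proof of Lemma 1

Let $v(x)=\psi(x)/\pi^\ast(x)$, with $v(x)=\infty$ if $\pi^\ast(x)=0$. Since $W_i=Z/v(X^{(i)})$, the race selects the smallest *score* $U_iv(X^{(i)})$. As in the analysis of [4], we condition on this score.

For finite $\tau\ge0$, a given draft has score at most $\tau$ with probability
$$F(\tau)=\sum_y\min\{\psi(y),\tau\pi^\ast(y)\}\le\tau .$$
The function $F$ is continuous, so finite scores are almost surely distinct. The probability that $n-1$ given drafts all have scores above $\tau$ is
$$G(\tau)=(1-F(\tau))^{n-1}\ge(1-\tau)_+^{n-1},$$
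and $G$ is nonincreasing.

Fix $x$ with $\pi^\ast(x)>0$, write $v=v(x)$, and define $g=G(v)$. If $v=0$, then $g=q=1$ and all three claims are immediate. Otherwise, summing over the index of the winner and integrating over its uniform gives
$$\Pr[X=x]=n\psi(x)\int_0^1G(uv)\,du=n\pi^\ast(x)\int_0^vG(\tau)\,d\tau.\tag{A1}$$
The right side is at least $\pi^\ast(x)\bigl(1-(1-v)_+^n\bigr)$. Moreover, $(1-v)_+^n\le(1-v)_+^{n-1}\le g$. This proves (3).

A draft equal to $x$ wins by a landslide exactly when every other score exceeds $v$. At most one draft can do so, which gives (4).

Subtracting (4) from (A1), and using $\psi(x)=v\pi^\ast(x)$,
$$\Pr[X=x,\ \text{no landslide}]=n\pi^\ast(x)\int_0^v\bigl(G(\tau)-g\bigr)\,d\tau .$$
The integrand is nonnegative. Let $\tau_0=1-g^{1/(n-1)}\in[0,1]$. Since $g\ge(1-v)_+^{n-1}$, we have $\tau_0\le v$. Restricting the integral to $[0,\tau_0]$,
$$\begin{aligned}
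n\int_0^v\bigl(G(\tau)-g\bigr)\,d\tau&\ge n\int_0^{\tau_0}\bigl((1-\tau)^{n-1}-g\bigr)\,d\tau\\
&\overset{(a)}{=}1-g(1-\tau_0)-ng\tau_0\\
&=1-g-(n-1)g\tau_0\\
&\overset{(b)}{\ge}1-g+g\ln g=1-q .
\end{aligned}$$
Here (a) uses $(1-\tau_0)^{n-1}=g$. Step (b) is trivial if $g=0$, and otherwise follows from $1-e^{-y}\le y$ with $y=-\ln g/(n-1)$. This proves (5). ∎

### B. Proof of Lemma 2

We omit the index $t$. The weights $w_t$ are fixed during the response, so (2) is a fixed function of the context. For a response with positive $P$-probability, let $g_h$ and $q_h$ be the values from Lemma 1 at its $h$th step. Put
$$z_h=\frac{N\psi_\nu(x_h\mid s_h)}{\pi^\ast(x_h\mid s_h)},\qquad a_h=e^{-z_h},\qquad\Delta=1-\mathbb E_P\prod_h(1-q_h).$$

Each step uses fresh randomness. Hence (5) gives, for every prefix with positive $P$-probability,
$$\Pr[\text{the output begins with }x_{1:h},\ \text{no landslide in steps }1,\dots,h]\ge P(x_{1:h})\prod_{l\le h}(1-q_l).\tag{A2}$$
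Summing (A2) over complete responses gives $\Pr[B=0]\ge1-\Delta$. It also gives $\sum_x\min\{P(x),Q(x)\}\ge1-\Delta$. These are the first two claims.

For the third, suppose that context $s$ is reached with no earlier landslide. By (2), $\psi_\nu(x\mid s)=0$ whenever $\psi(x\mid s)=0$. By (4), the expected contribution of this step to $J(\nu)$ is therefore
$$\sum_{x:\,\pi^\ast(x\mid s)>0}n\,g(x)\,\psi_\nu(x\mid s)=\frac nN\,\mathbb E_{\pi^\ast(\cdot\mid s)}[gz],\tag{A3}$$
where $z=N\psi_\nu/\pi^\ast$. All contributions are nonnegative, so we may discard prefixes with zero $P$-probability. Then
$$\begin{aligned}
\frac Nn\,\mathbb E\,J(\nu)&\overset{(a)}{\ge}\mathbb E_P\sum_h g_hz_h\prod_{l<h}(1-q_l)\\
&\overset{(b)}{\ge}\mathbb E_P\sum_h(q_h-a_h)_+\prod_{l<h}(1-q_l)\\
&\ge\mathbb E_P\sum_h(q_h-a_h)\prod_{l<h}(1-q_l)\prod_{l>h}(1-a_l)\\
&\overset{(c)}{=}\mathbb E_P\Bigl[\prod_h(1-a_h)-\prod_h(1-q_h)\Bigr]=\Delta-\mathcal E_N(\nu).
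\end{aligned}$$
Here (a) is by (A2) and (A3), (b) is by (6) with $\lambda=0$ together with $g_hz_h\ge0$, and (c) is a telescoping sum. ∎

### C. Proof of Lemma 3

By (2), $\psi\ge\epsilon\psi_\rho/K$ for every router, and $\psi\ge(1-\epsilon)\psi_{w_t}$. Hence
$$y_t(\rho):=\frac{\epsilon^2J_t(\rho)}{K}\in[0,\epsilon],\qquad\sum_\rho w_t(\rho)y_t(\rho)\le\frac{\epsilon^2B_t}{K(1-\epsilon)}.$$
For $y\in[0,\epsilon]$ we have $\ln(1+y)\ge(1-\epsilon/2)y$, and $\ln(1+y)\le y$ holds for all $y\ge0$. Apply the first bound to the numerator of the update and the second to its normalizer. Summing over $t$,
$$\ln|\Pi|\ge\ln\frac{w_{T+1}(\rho)}{w_1(\rho)}\ge\frac{\epsilon^2}{K}\sum_t\Bigl((1-\epsilon/2)J_t(\rho)-\frac{B_t}{1-\epsilon}\Bigr).$$
Multiply by $K(1-\epsilon)/\epsilon^2$ and average over $\rho\sim\nu$. The claim follows from $(1-\epsilon)(1-\epsilon/2)\ge1-2\epsilon$. ∎

### D. Proof of Theorem 2

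When $H=1$, we have $\Delta_t=\mathbb E_{\pi^\ast}[q]$. Let $\bar g_t=\mathbb E_{\pi^\ast}[g]\le\Delta_t$. By (3), $D_{\mathrm{TV}}(P_t,Q_t)\le\bar g_t$. By (A3) and (6) with $\lambda=1/m$, conditionally on the past and the prompt,
$$\frac Nn\,\mathbb E\,J_t(\nu)\ge\Delta_t+\frac{\bar g_t}{m}-e^{1/m}\mathcal E_{N,t}(\nu).$$
Substitute this and $\mathbb E\,B_t\le\Delta_t$ into the expectation of Lemma 3. Rearranging gives
$$\sum_t\mathbb E\bigl[(m-1)\Delta_t+\bar g_t\bigr]\le m\,e^{1/m}L_N(\nu)+\frac{K\ln|\Pi|}{\epsilon^2}.$$
Since $m\ge1$ and $\Delta_t\ge\bar g_t$, the left side is at least $m\sum_t\mathbb E\,\bar g_t\ge mL$. ∎

### E. Proof of Theorem 3

A step can be returned only if it is drafted. Hence $Q(x\mid s)\le N\psi_\nu(x\mid s)$ at every context with positive $Q$-probability.

On prefixes with positive $P$-probability, let $\Lambda_h=Q(x_{1:h})/P(x_{1:h})$, with $\Lambda_0=1$. Let $A_-$ and $A_+$ be the sets of responses having a prefix at which $\Lambda$ leaves $[1/\gamma,\gamma]$ for the first time, downward and upward respectively. Summing over these prefixes gives
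$$Q(A_-)\le P(A_-)/\gamma,\qquad Q(A_+)\ge\gamma P(A_+).$$
Therefore
$$P(A_-)\le\frac{\gamma}{\gamma-1}D_{\mathrm{TV}}(P,Q),\qquad P(A_+)\le\frac1{\gamma-1}D_{\mathrm{TV}}(P,Q).$$

On any other response with positive $P$-probability, every step satisfies
$$\frac{N\psi_\nu(x_h\mid s_h)}{\pi^\ast(x_h\mid s_h)}\ge\frac{\Lambda_h}{\Lambda_{h-1}}\ge\gamma^{-2}.$$
On such a response, the product in (1) with $bN$ in place of $N$ is at least $1-He^{-b/\gamma^2}$. On $A_-\cup A_+$ it is nonnegative. Taking the expectation under $P$ proves the theorem. ∎

### F. Proof of Theorem 4

*Part 1.* The steps are $y_1,\dots,y_K,z,z'$. Drafter $j$ emits $y_j$ with probability $1/N$ and $z$ otherwise, so $z'$ is never drafted. Let $\theta,c_1,c_2,\dots$ be independent and uniform on $\{1,\dots,K\}$, and put $\delta=N/(250n)$. On prompt $t$, whose text carries no information, set
$$f(y_{c_t})=1,\qquad f(z')=\delta^{-1}\,\mathbb 1\{c_t\ne\theta\},$$
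and $f=0$ elsewhere. For fixed $\theta$, the prompts are iid.

Nothing that the scheme observes depends on $\theta$. Its allocation on prompt $t$ is therefore independent of $(\theta,c_t)$, and it gives drafter $\theta$ an expected $n/K$ drafts.

If $c_t\ne\theta$, the error is at least $\pi^\ast(z')\ge1-\delta$. If $c_t=\theta$, the target is concentrated on $y_\theta$, which is drafted with probability at most $n/(NK)\le1/4$. The expected error per prompt is thus at least
$$1-\frac1K-\delta+\frac3{4K}.$$

The constant router $\theta$ has $\mathcal E_N=e^{-1}$ when $c_t=\theta$, and $\mathcal E_N\le1$ otherwise. Its expected value per prompt is at most $1-1/K+e^{-1}/K$. Since $K\le5n/N$, the difference is at least
$$\frac{3/4-e^{-1}}{K}-\delta\ge\Bigl(\frac{0.38}{5}-\frac1{250}\Bigr)\frac Nn\ge\frac N{14n}.$$
Summing over $t$, some value of $\theta$ satisfies the first inequality. The second follows from $L_N(\rho)\le T$.

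*Part 2.* We adapt the standard construction for multiclass classification with bandit feedback; see [18]. There are $d$ distinct prompts, and $\Pi$ consists of all $K^d$ assignments of one drafter to each prompt. Drafter $j$ emits $y_j$ with probability $3/N$ and $z$ otherwise.

Draw $\theta$ uniformly from $\Pi$. For $i=1,\dots,d$, present prompt $i$ for a block of $T_0=\lfloor KN/(6n)\rfloor\ge1$ consecutive rounds, with $f(x)=\mathbb 1\{x=y_{\theta_i}\}$. Then $T=dT_0$ and $L_N(\theta)=e^{-3}T\le T/20$.

Within block $i$, compare the real run with a reference run that uses the same randomness but is told that every draft has $f=0$. The reference run is independent of $\theta_i$, and the two runs agree until $y_{\theta_i}$ is drafted. In the reference run, the expected number of drafts equal to $y_{\theta_i}$ is
$$nT_0\cdot\frac3N\cdot\frac1K\le\frac12 .$$
So with probability at least $1/2$, the real run never drafts $y_{\theta_i}$ during the block.

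The target is a point mass, so the total variation error is the probability of a wrong output. Averaged over $\theta$, we therefore have $L\ge T/2$. Since $T_0\ge KN/(12n)$, some $\theta$ satisfies
$$L-5L_N(\theta)\ge\frac T4\ge\frac{dKN}{48n}.$$
Substituting $d=\ln|\Pi|/\ln K$ completes the proof. ∎
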